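\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}^+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AoI}{\overline{\Delta}}
\DeclareMathOperator{\lcm}{lcm}
\allowdisplaybreaks

\begin{document}
\title{The Worst-Case Rate of Discrete-Time Approximation of Age of Information in Parallel Zero-Wait Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slotted models are known to recover the age of information (AoI) of the M-D and M-M dual-queue systems as the slot length $h$ tends to zero. This work determines how far that connection extends for the average AoI. We consider $n$ independent zero-wait sensors whose i.i.d.\ service times have mean at least $1/2$ and second moment at most $4$. At most $d\ge1$ of the service laws are lattice, for example deterministic. A slotted model may use any i.i.d.\ service times on the slot grid. It must reproduce the service laws, in the quadratic Wasserstein distance, and the average AoI for all start times in a bounded range. For fixed $n$, we prove that the worst-case error of the best slotted model has exact order $h^{2/(d^2-2d+3)}$. First-order accuracy can thus be guaranteed for the M-D and M-M systems, but the order falls to $h^{2/3}$ for general dual-queue systems and to $h^{1/3}$ for three sensors. The cause is that the average AoI depends on integer relations among the service rates, and these are expensive to realize with whole numbers of slots. The hard systems depend on $h$, but we also give one fixed system of four deterministic sensors whose error is at least of order $h^{2/3}$ for all small $h$.
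\end{abstract}

\begin{IEEEkeywords}
Age of information, discrete-time, parallel queues, lower bound, geometry of numbers.
\end{IEEEkeywords}

\section{Introduction}
Monitoring applications in the Internet of Things act on the latest measurement that they have received. The age of information (AoI) records how old that measurement is, and its time average is a standard design criterion \cite{kaul,survey}. A common way of lowering it is to let several sensors report on the same process.

Parallel updating was first analyzed in continuous time. The authors of \cite{kam} studied the effect of path diversity and of out-of-order delivery. For two zero-wait (ZW) sensors, the work in \cite{dual} obtained the average AoI of the M-M system, in which both service times are exponential, and of the M-D system, in which one is deterministic. The authors of \cite{akar} derived the AoI distribution of a dual-server system.

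Slotted systems have received a parallel treatment. A discrete-time single queue was compared with its continuous-time counterpart in \cite{zhang}, and dual queues with discrete phase-type service times were solved in \cite{feng}. Periodic components and unknown offsets on a common time grid were studied in \cite{clocked,sequence} for other network models. Closest to the present work, Chen \emph{et al.} \cite{source} derived the average AoI of the Geo-D and Geo-Geo dual-queue systems. They proved that these converge to the M-D and M-M values as the slot shrinks, and concluded that the discrete-time result is the more general one. They also observed numerically that the two limits are approached at different speeds, so that the slot length must be chosen with care.

This raises two questions. Is every system of parallel ZW sensors a limit of slotted systems, and how short must the slot be? The limits in \cite{source} are computed from closed forms, and to our knowledge no rate is known for general service laws. The obvious discretization does not work: for two deterministic sensors, rounding the service times to whole slots can give an average AoI that has no limit at all (Section~\ref{sec:num}).

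The difficulty comes from sensors whose service times lie on a lattice. Such a sensor never forgets its phase, so the average AoI depends on the integer relations, or \emph{resonances}, among these sensors. A slotted model has to keep the resonances that matter without creating new ones. Our contributions are as follows. They concern a fixed number of independent ZW sensors with normalized first and second moments, and slotted models with i.i.d.\ service times. The error of a model covers both its service laws and its average AoI over a range of start times.
\begin{enumerate}
\item Every system with at most $d\ge1$ lattice sensors has a slotted model with error $O(h^{\alpha_d})$, where
\begin{equation}
\alpha_d=\frac{2}{d^2-2d+3}.
\end{equation}
This extends the average-AoI limits of \cite{source} to general service laws and any number of sensors, with a uniform rate (Theorem~\ref{th:upper}).
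\item The rate cannot be improved. For every small $h$, we construct a system of $d$ deterministic sensors and any number of exponential ones for which every slotted model has error $\Omega(h^{\alpha_d})$ (Theorem~\ref{th:lower}).
\item For the dual queue, the bound $\Omega(h^{2/3})$ persists if only a simultaneous start has to be matched (Theorem~\ref{th:dual}). For $d\ge4$, one fixed deterministic system has error $\Omega(h^{2/(d-1)})$ for all small $h$ (Theorem~\ref{th:fixed}).
\end{enumerate}

The upper bound borrows from the study of linear flows on tori, where lattice arguments give filling times and periodic approximations \cite{bbb,bf,boun}. The new constraint here is that every sensor's own period must be a whole number of slots. The choice of subspace in Step~1 of the proof is in the spirit of the canonical filtration of a lattice \cite{grayson}.

Section~\ref{sec:model} defines the model and the error. Section~\ref{sec:aoi} studies the dependence of the average AoI on the phases of the sensors. Section~\ref{sec:conn} proves the bounds, Section~\ref{sec:num} illustrates them, and Section~\ref{sec:concl} concludes.

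\section{System Model}\label{sec:model}
\subsection{Parallel-Queue Model}
A monitor receives updates from $n$ independent sensors and keeps the freshest one. Each sensor generates a new update at the instant its previous update is delivered. We call these instants its \emph{epochs}. The service times of sensor $i$ are i.i.d.\ copies of $S_i>0$, with law $F_i$ and finite second moment. A law is \emph{admissible} if
\begin{equation}
\E[S_i]\ge\tfrac12,\qquad \E[S_i^2]\le4,
\end{equation}
and a system is admissible if all its laws are. The \emph{span} $g_i$ is the largest $g>0$ such that $S_i\in g\N$ almost surely. If there is no such $g$, we put $g_i=0$. A sensor with $g_i>0$ is a \emph{lattice sensor}. Admissibility gives $g_i\le2$.

We work in the steady state given by the renewal theorem. The epochs of a lattice sensor with start time $\tau_i$ form the stationary renewal sequence on $\tau_i+g_i\Z$. The age of its last delivered update is $\Delta_i(t-\tau_i)$, where
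\begin{equation}\label{eq:age}
\Delta_i(t)\overset{\text{law}}{=}S_i+Y_i+(t\bmod g_i),\qquad
\mathbb{P}(Y_i=jg_i)=\frac{g_i\,\mathbb{P}(S_i>jg_i)}{\E[S_i]},\quad j\ge0,
\end{equation}
with $S_i$ and $Y_i$ independent. A sensor is \emph{free} if its epochs form the stationary renewal process on $\R$. Its age then has the law of $S_i+Y_i$, where $Y_i$ has density $\mathbb{P}(S_i>y)/\E[S_i]$, and its start time is irrelevant. Non-lattice sensors are free. We \emph{free} a lattice sensor by drawing its start time uniformly from $[0,g_i)$.

\subsection{Performance Metric}
The average AoI with start times $\tau\in\R^n$ is
\begin{equation}\label{eq:avg}
\AoI(\tau)=\lim_{H\to\infty}\frac1H\int_0^H\E\Big[\min_i\Delta_i(t-\tau_i)\Big]\,dt .
\end{equation}
By \eqref{eq:age}, the integrand is a bounded, piecewise continuous function of the phases $(t-\tau_i)\bmod g_i$. The limit therefore exists by Weyl's equidistribution theorem.

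A \emph{slotted model} with slot length $h$ is a system of the same kind whose laws $F_1',\dots,F_n'$ are supported on $h\N$. We write $\AoI'$ for its average AoI. For start times in $h\Z$, the discrete-time average AoI of \cite{source}, multiplied by $h$, equals $\AoI'+h/2$. This shift affects none of our bounds.

A slotted model should describe the same sensors and predict the same freshness. We therefore define its \emph{error} as
\begin{equation}\label{eq:err}
\max_i W_2(F_i,F_i')+\max_{\tau\in([0,2]\cap h\Z)^n}\big|\AoI(\tau)-\AoI'(\tau)\big| .
\end{equation}
Here $W_2(F,F')$ is the least value of $\E[(S-S')^2]^{1/2}$ over all couplings of $S\sim F$ and $S'\sim F'$. The range $[0,2]$ covers every phase of every admissible sensor. The \emph{mean error} is obtained by replacing the maximum over $\tau$ in \eqref{eq:err} with the average. It is at most the error.

Throughout, $h$ is small in terms of $n$. The positive constants $c$, $C$ and those in $O(\cdot)$ and $\asymp$ depend only on $n$, and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\circ$ for the coordinatewise product, and $\one$ for the all-ones vector.

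\section{AoI of the Parallel-Queue System}\label{sec:aoi}
\subsection{Dependence on the Start Times}
The average AoI is not smooth in the start times, but its second differences are bounded from above. Let $\mu=\sum_i1/\E[S_i]$ be the total service rate.

\begin{lemma}\label{lem:semi}
For every system and all $\tau,w\in\R^n$,
\begin{align}
|\AoI(\tau+w)-\AoI(\tau)|&\le2|w|,\label{eq:lip}\\
\AoI(\tau+w)+\AoI(\tau-w)-2\AoI(\tau)&\le4\mu|w|^2.\label{eq:semi}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:semi}.
\end{proof}

We use \eqref{eq:semi} through the following observation. Suppose that a continuous function $\Phi$ satisfies \eqref{eq:semi} and has a period $w$. Let $z$ minimize $\Phi$ on a line parallel to $w$. Since $\Phi(z-tw)\ge\Phi(z)$, we get $\Phi(z+tw)-\Phi(z)\le4\mu t^2|w|^2$. The values $|t|\le1/2$ cover a period, so
\begin{equation}\label{eq:osc}
\Phi\text{ varies by at most }\mu|w|^2\text{ along every line parallel to }w.
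\end{equation}

\begin{lemma}\label{lem:free}
(a) Freeing a sensor of span $g$ changes the average AoI by at most $\mu g^2$.

(b) Replacing a free sensor with admissible law $F$ by a free sensor with law $F'$, where $W_2(F,F')\le\varepsilon\le1/4$, changes the average AoI by $O(\varepsilon)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

\subsection{Phase Analysis}\label{sec:phase}
Consider an admissible system in which sensors $1,\dots,d$ are lattice and the others are free. Let $Z$ be the smallest age among the free sensors, with $Z=\infty$ if there are none. Put
\[
L=g_1\Z\times\dots\times g_d\Z,\qquad G=g_1\cdots g_d .
\]
A subspace $V\subset\R^d$ is \emph{rational} if it is spanned by $L\cap V$. We then write $D(V)$ for the covolume of $L\cap V$ in $V$. The smallest rational subspace containing a vector $v$ is denoted by $V(v)$.

We shall run sensor $i$ at a speed $v_i$ near $1$, which means dividing all its service times by $v_i$. Define the $L$-periodic function
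\[
\Psi_v(\theta)=\E\big[\min\{Z,\ \Delta_1(\theta_1)/v_1,\dots,\Delta_d(\theta_d)/v_d\}\big].
\]
Let $A_V^v(z)$ be the mean of $\Psi_v$ over $z+V$ modulo $L$, and put $A_V=A_V^{\one}$. At time $t$ the phase vector is $tv-v\circ\tau$. By Weyl's theorem, the system with speeds $v$ thus has average AoI
\begin{equation}\label{eq:weyl}
A^v_{V(v)}(-v\circ\tau).
\end{equation}
Since $\Psi_{\one}=O(1)$, we also have
\begin{equation}\label{eq:speed}
A_V^v=A_V+O(|v-\one|).
\end{equation}

Fix a large parameter $b$. Call $v$ \emph{close} if $|v-\one|=O(b^{-2})$. For rational subspaces $V\subset V'$, say that $V$ is \emph{dense in} $V'$ if $V'$ is spanned by $V$ together with vectors of $L+V$ of length $O(1/b)$.

\begin{lemma}\label{lem:dense}
If $V$ contains a close vector and is dense in $V'$, then $A_V=A_{V'}+O(b^{-2})$ uniformly on $\R^d$.
\end{lemma}
\begin{proof}
Let $v\in V$ be close. By \eqref{eq:weyl} and Lemma~\ref{lem:semi}, the function $A^v_{V(v)}$ is Lipschitz and satisfies \eqref{eq:semi} with a constant $O(1)$. The same holds for $A_V^v$, which is an average of its translates. Every vector of $L+V$ is a period of $A_V^v$. Applying \eqref{eq:osc} to at most $d$ short spanning vectors, we see that $A_V^v$ varies by $O(b^{-2})$ on each coset $z+V'$. Its mean on that coset is $A_{V'}^v(z)$. Now use \eqref{eq:speed}.
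\end{proof}

\section{Connection Between Discrete-Time and Continuous-Time Systems}\label{sec:conn}
\subsection{An Upper Bound for General Service Laws}
We use the following facts about a lattice $M$ in an $r$-dimensional Euclidean space $V$, with dual lattice $M^*\subset V$. If $k\in M^*$ is primitive, then $M\cap k^\perp$ has $|k|$ times the covolume of $M$. A lattice of rank two has a basis attaining its successive minima. Finally, the successive minima satisfy Banaszczyk's transference inequality \cite{ban},
\begin{equation}\label{eq:ban}
\lambda_j(M)\,\lambda_{r+1-j}(M^*)\le r,\qquad 1\le j\le r .
\end{equation}

\begin{theorem}\label{th:upper}
Let $1\le d\le n$. Every admissible system of $n$ sensors, at most $d$ of which are lattice, has a slotted model with error at most $Ch^{\alpha_d}$.
\end{theorem}

\begin{proof}
Put $b=h^{-1/(d^2-2d+3)}$, so that the target error is $O(b^{-2})$ and $h\le b^{-2}$. Free all sensors of span less than $1/b$. By Lemma~\ref{lem:free}(a), this costs $O(b^{-2})$. If only one lattice sensor remains, the average AoI does not depend on its start time, so we free it as well.

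In the slotted model, each free sensor receives the service time $h\lceil S_i/h\rceil+h\xi$, where $\xi$ is an independent fair bit. This law has span exactly $h$ and is within $2h$ of $F_i$ in $W_2$. By both parts of Lemma~\ref{lem:free}, the replacement costs $O(h)$.

It remains to treat the case in which two or more lattice sensors are left. From now on, let $d$ denote their number. Then
\begin{equation}\label{eq:setting}
d\ge2,\qquad 1/b\le g_i\le2,\qquad h\le b^{-(d-1)^2-2}.
\end{equation}
We shall find a close vector $v$ such that
\begin{equation}\label{eq:goal}
g_i/v_i\in h\N\ \text{ for all }i,\qquad A_{V(v)}=A_{V(\one)}+O(b^{-2})\ \text{ uniformly}.
\end{equation}
This suffices. Running the lattice sensors at speeds $v$ makes them slotted and moves their laws by $O(b^{-2})$ in $W_2$. For start times in $[0,2]$, equations \eqref{eq:weyl}, \eqref{eq:lip} and \eqref{eq:speed} show that the new average AoI is $A_{V(v)}(-\tau)+O(b^{-2})$. The old one is $A_{V(\one)}(-\tau)$.

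\emph{Step 1: Discarding weak resonances.} Among the rational subspaces containing $\one$, choose $V$ to minimize $D(V)\,b^{\dim V}$. A minimizer exists because only finitely many rational subspaces have $D(V)$ below a given bound. Write $r=\dim V$ and $M=L\cap V$. Comparison with $\R^d$ gives
\begin{equation}\label{eq:height}
D(V)=O(G\,b^{d-r}).
\end{equation}

We claim that $V(\one)$ is dense in $V$. Suppose that $W=V\cap V(\one)^\perp$ is nonzero, as otherwise there is nothing to prove. The orthogonal projection of $M$ onto $W$ is a lattice with dual $M^*\cap W$. A shortest nonzero vector $k$ of this dual is primitive in $M^*$. The rational subspace $V\cap k^\perp$ contains $\one$ and has covolume $|k|D(V)$, so minimality gives $|k|\ge b$. By \eqref{eq:ban}, the projection of $M$ contains vectors of length at most $d/b$ that span $W$. They lie in $L+V(\one)$, which proves the claim. Hence $A_V=A_{V(\one)}+O(b^{-2})$ by Lemma~\ref{lem:dense}.

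\emph{Step 2: Adding weak resonances.} Suppose that a rational subspace $V$ of dimension $r\ge2$ satisfies \eqref{eq:height} and contains a close vector $u$. Let $M=L\cap V$ and $e=u/|u|$, and let $x_\perp$ denote the component of $x$ orthogonal to $e$. Equip $V$ with the mutually dual Euclidean norms
\[
\|x\|^2=b^{-2}(x\cdot e)^2+b^2|x_\perp|^2,\qquad
\|k\|_*^2=b^{2}(k\cdot e)^2+b^{-2}|k_\perp|^2 .
\]
If $M$ contains $r-1$ independent vectors with $\|y\|\le1$, go to Step~4.

Otherwise, \eqref{eq:ban} gives $\lambda_2(M^*)\le d$ in the norm $\|\cdot\|_*$. So there are $k_1,k_2\in M^*$ of norm at most $d$ that form a basis of the intersection of $M^*$ with a plane. Choose a real combination $\beta_1k_1+\beta_2k_2$ that is orthogonal to $e$ and has norm $2d$. One coefficient, say $\beta_2$, has modulus at least $1$. Multiply the combination by a factor of modulus in $[1,2)$ so that $\beta_2\in\{1,2,4,\dots\}$. Let $a$ be an odd integer with $|a-\beta_1|\le1$.

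The vector $k=ak_1+\beta_2k_2$ is primitive in $M^*$. It lies within $\|\cdot\|_*$-distance $d$ of a vector orthogonal to $e$ whose norm is between $2d$ and $4d$. Therefore
\[
|k\cdot e|\le d/b,\qquad b\le|k|=O(b).
\]
The subspace $V\cap k^\perp$ has dimension $r-1$ and covolume $|k|D(V)$, so it again satisfies \eqref{eq:height}. It contains the close vector $u-(k\cdot u)k/|k|^2$. It is dense in $V$, because $k\cdot x=1$ for some $x\in M$, and hence $k/|k|^2\in L+(V\cap k^\perp)$.

We replace $V$ by $V\cap k^\perp$ and repeat. By Lemma~\ref{lem:dense}, each of the at most $d-1$ rounds changes $A_V$ by $O(b^{-2})$. If $r=1$, whether initially or after some rounds, go to Step~3.

\emph{Step 3: The case $r=1$.} The lattice $M$ is generated by $x=Pu$, where $u$ is close and $0<P=O(Gb^{d-1})$. The numbers $m_i=x_i/g_i$ are positive integers, and their product is $\Lambda=O(P^d/G)$. By \eqref{eq:setting},
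\[
h\Lambda/P=O\big(h\,G^{d-2}\,b^{(d-1)^2}\big)=O(b^{-2}).
\]
Let $P'$ be a multiple of $h\Lambda$ nearest to $P$, and put $v=x/P'$. Then $v$ is close, $V(v)=V$, and $g_i/v_i=P'/m_i\in h\N$. This proves \eqref{eq:goal}.

\emph{Step 4: The remaining case.} Now $r\ge2$, and $M$ contains independent vectors $y_1,\dots,y_{r-1}$ with $\|y_j\|\le1$. Let $v\in V$ be any close vector outside their span. The vectors
\[
y_j-(y_j\cdot e)\,v/|u|=(y_j)_\perp+(y_j\cdot e)(u-v)/|u|
\]
lie in $L+\R v$, have length $O(1/b)$, and span $V$ together with $v$. So $V(v)$ is dense in $V$. It remains to find such a $v$ with $g_i/v_i\in h\N$.

Choose a set $I$ of $r$ coordinates on which a basis matrix of $M$ has its largest minor in absolute value. By Cramer's rule, $|x|=O(\max_{i\in I}|x_i|)$ for $x\in V$. Put $G_I=\prod_{i\in I}g_i$ and $\gamma=\max_{i\in I}g_i$. Let $J$ be the index of the projection of $M$ in $\prod_{i\in I}g_i\Z$. The minor has modulus $JG_I$ and is at most $D(V)$, so
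\[
J=O\big((G/G_I)\,b^{d-r}\big).
\]
The lattice $M'=\{x\in V: x_i\in Jg_i\Z\text{ for }i\in I\}$ is contained in $M$, and has a fundamental cell of diameter $O(J\gamma)$.

Define $P>0$ by $hP^{d-1}=J^{r-1}G$. We have $J^{d-r}/G=O(b^{(d-r)^2}/G_I)$ and $\gamma^{d-1}/G_I=O(b^{r-1})$. Also $(d-r)^2+r-1\le(d-2)^2+1$ for $2\le r\le d$. Hence
\[
\Big(\frac{J\gamma}{P}\Big)^{d-1}=\frac{hJ^{d-r}\gamma^{d-1}}{G}=O\big(h\,b^{(d-2)^2+1}\big)=O\big(b^{-2(d-1)}\big).
\]
Take a cell of $M'$ containing $Pu$, and a vertex $x$ of it outside the span of the $y_j$. By the last display, $x_i=P(1+O(b^{-2}))$ for every $i$.

The positive integers $m_i=x_i/g_i$ are divisible by $J$ for $i\in I$. Thus $\Lambda=J^{1-r}m_1\cdots m_d$ is a common multiple of all the $m_i$. By the choice of $P$, we have $h\Lambda=P(1+O(b^{-2}))$. So $v=x/(h\Lambda)$ is close, and $g_i/v_i=h\Lambda/m_i\in h\N$. Lemma~\ref{lem:dense} now gives \eqref{eq:goal}.
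\end{proof}

\subsection{A Matching Lower Bound}
Consider $d$ deterministic sensors, numbered $0,\dots,d-1$, with service times $T_i\in[1/2,2]$ and rates $f_i=1/T_i$. Add $n-d$ exponential sensors of rate $1$. The smallest age among the latter exceeds $x$ with probability $\omega(x)=((1+x)e^{-x})^{n-d}$.

A \emph{resonance} is a vector $k\in\Z^d$ with $k\cdot f=0$. Define its \emph{strength} as
\begin{equation}\label{eq:strength}
\kappa(k)=\int_0^\infty\omega(x)\prod_{i=0}^{d-1}\chi_i(x)\,dx,\qquad
\chi_i(x)=\begin{cases}\min\{1,(2-f_ix)^+\},&k_i=0,\\[3pt]
-\dfrac{\sin(\pi k_if_ix)}{\pi k_i}\,\mathbb{I}\{T_i\le x\le2T_i\},&k_i\ne0.\end{cases}
\end{equation}
The next lemma shows that an accurate slotted model must satisfy every strong resonance exactly, even if its service times are random.

\begin{lemma}\label{lem:rigid}
There is a constant $C_0$ with the following property. Suppose that a slotted model of this system has mean error at most $\varepsilon$, where $h\le\varepsilon\le1/C_0$. Then there are $T_i'\in h\N$ with $|T_i'-T_i|\le\varepsilon$ such that $\sum_ik_i/T_i'=0$ for every resonance $k$ with $|\kappa(k)|>C_0\varepsilon$.
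\end{lemma}
\begin{proof}
Since $\E[(S_i'-T_i)^2]\le\varepsilon^2$, the law $F_i'$ has an atom $T_i'$ within $\varepsilon$ of $T_i$. This atom is a multiple of the span of $F_i'$.

An exponential variable of rate $1$ has root-mean-square distance at least $c\min\{g,1\}$ from $g\N$. The slotted versions of the exponential sensors thus have span $O(\varepsilon)$. We free them, at a cost $O(\varepsilon^2)$. Both average ages now depend only on the first $d$ start times. Put
\[
\Phi(\varphi)=\AoI(T\circ\varphi),\qquad\Phi'(\varphi)=\AoI'(T'\circ\varphi).
\]
These functions are $\Z^d$-periodic. By \eqref{eq:lip} and the hypothesis, $\int_{[0,1]^d}|\Phi-\Phi'|=O(\varepsilon)$, so their Fourier coefficients differ by $O(\varepsilon)$.

A common shift of all start times does not change the average AoI. Hence $\Phi'$ is constant in the direction $(1/T_i')_i$, and its coefficient at $k$ vanishes unless $\sum_ik_i/T_i'=0$. It remains to show that $\Phi$ has coefficient $\kappa(k)$ at a resonance $k$.

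The value $\Phi(\varphi)$ is the time average of $\Psi(tf-\varphi)$, where
\[
\Psi(\theta)=\int_0^\infty\omega(x)\prod_i\mathbb{I}\{T_i(1+(\theta_i\bmod1))>x\}\,dx .
\]
As $k\cdot f=0$, bounded convergence gives
\[
\int_{[0,1]^d}\Phi(\varphi)e^{2\pi\mathrm{i}k\cdot\varphi}\,d\varphi=\int_{[0,1]^d}\Psi(\theta)e^{-2\pi\mathrm{i}k\cdot\theta}\,d\theta .
\]
For fixed $x$, the integral over $\theta_i$ equals $e^{-\pi\mathrm{i}k_if_ix}\chi_i(x)$. The exponential factors multiply to $1$, which yields \eqref{eq:strength}.
\end{proof}

\begin{theorem}\label{th:lower}
Let $1\le d\le n$. For every sufficiently small $h$, there is an admissible system of $d$ deterministic sensors and $n-d$ exponential sensors for which every slotted model has mean error, and hence error, at least $ch^{\alpha_d}$.
\end{theorem}

\begin{proof}
For $d=1$, take $T_0$ near $1$ to be an odd multiple of $h/2$. Then $W_2(F_0,F_0')\ge h/2$. Now let $s=d-1\ge1$, and let $b$ be the least odd integer with $b\ge h^{-1/(s^2+2)}$. Thus $b^{-2}\asymp h^{\alpha_d}$ and $h=o(b^{-2})$.

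\emph{The system.} The rates will be proportional to the integers
\begin{equation}\label{eq:m}
m_0=2(b^s-1),\qquad m_j=3(b^s-1)+8b^{j-1},\quad1\le j\le s .
\end{equation}
As polynomials in $b$, these are pairwise coprime. Indeed, a common root of two of them would be zero or lie on the unit circle. But for $j\ge1$ we have $m_j(0)\ne0$, and $|m_j|\ge8-6$ on the unit circle. By B\'ezout's identity, the pairwise greatest common divisors of the integers \eqref{eq:m} are therefore bounded. It follows that $\lcm(m)\asymp\prod_im_i\asymp b^{s(s+1)}$, and
\begin{equation}\label{eq:eta}
\eta:=h\,\lcm(m)/m_0\asymp h\,b^{s^2}\asymp b^{-2}.
\end{equation}
Let $T_0$ be an odd multiple of $\eta/2$ nearest to $3/2$, and put $T_j=T_0m_0/m_j$. As $h\to0$, we have $T_0\to3/2$ and $T_j\to1$ for $j\ge1$.

\emph{Its resonances.} Put $a_j=3(b-1)/2$ for $j<s$, and $a_s=3(b-1)/2+4$. Substitution in \eqref{eq:m} gives
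\begin{equation}\label{eq:rel}
bf_j=a_jf_0+f_{j+1},\qquad1\le j\le s,
\end{equation}
where $f_{s+1}$ means $f_1$. Since $b>1$, these equations determine $f_1,\dots,f_s$ from $f_0$. Let $k^{(j)}$ be the resonance expressed by the $j$-th equation.

Suppose first that $s\ge2$. The three factors of \eqref{eq:strength} with $k_i\ne0$ contain the product
\[
\sin(\pi bf_jx)\sin(\pi a_jf_0x)\sin(\pi f_{j+1}x)
=\tfrac14\sin(2\pi f_{j+1}x)-\tfrac12\cos\big(\pi(bf_j+a_jf_0)x\big)\sin(\pi f_{j+1}x),
\]
where we used \eqref{eq:rel}. The remaining weight converges in $L^1$ to $(2-x)^{d-3}\omega(x)$ on $[3/2,2]$, and to zero elsewhere. By the Riemann--Lebesgue lemma,
\[
\pi^3a_jb\,\kappa(k^{(j)})\longrightarrow-\frac14\int_{3/2}^2\sin(2\pi x)(2-x)^{d-3}\omega(x)\,dx>0 .
\]
If $s=1$, the resonance is $(b-1)f_1=a_1f_0$, and
\[
\pi^2a_1(b-1)\,\kappa(k^{(1)})=\int_{T_0}^{2T_1}\sin^2(\pi a_1f_0x)\,\omega(x)\,dx\longrightarrow\frac12\int_{3/2}^2\omega(x)\,dx>0 .
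\]
In both cases, $\kappa(k^{(j)})\ge cb^{-2}$ for all $j$.

\emph{The obstruction.} Suppose that a slotted model has mean error at most $\varepsilon=c_1b^{-2}$, where $c_1$ is a small constant. By Lemma~\ref{lem:rigid}, the numbers $1/T_i'$ satisfy \eqref{eq:rel}, so they are proportional to the $m_i$. The integer $m_iT_i'/h$ is then independent of $i$, and is thus a multiple of $\lcm(m)$. Consequently $T_0'\in\eta\Z$, and $\varepsilon\ge|T_0'-T_0|\ge\eta/2$. For small $c_1$, this contradicts \eqref{eq:eta}.
\end{proof}

\subsection{Discussions}
Theorems~\ref{th:upper} and~\ref{th:lower} together give
\begin{equation}\label{eq:main}
\sup_{\text{systems}}\ \inf_{\text{slotted models}}\ \text{error}\ \asymp\ h^{2/(d^2-2d+3)},
\end{equation}
where the supremum runs over admissible systems of $n$ sensors with at most $d$ lattice sensors.

The lower bound uses a range of start times, and its systems depend on $h$. The next two results remove each of these features in a special case.

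\begin{theorem}\label{th:dual}
For every sufficiently small $h$, there is an admissible D-D system with the following property. Every slotted model, with any start times $\tau'$, satisfies
\[
\max_iW_2(F_i,F_i')+|\AoI(0)-\AoI'(\tau')|\ge ch^{2/3}.
\]
\end{theorem}
\begin{proof}
Let $b=\lceil h^{-1/3}\rceil$, and let $T_0$ be an odd multiple of $bh/2$ nearest to $1$. Put $g=T_0/b$ and $T_1=(b+1)g$. With a simultaneous start, the two ages at a random time are $g(K_0+U)$ and $g(K_1+U)$. Here $U$, $K_0$ and $K_1$ are uniform on $[0,1)$, $\{b,\dots,2b-1\}$ and $\{b+1,\dots,2b+1\}$. They are independent by the Chinese remainder theorem.

Freeing both sensors replaces $U$ with two independent copies. This changes the mean of the minimum only when $K_0=K_1$. So $\AoI(0)$ exceeds the average AoI of the freed system by
\[
g\Big(\frac12-\frac13\Big)\frac{b-1}{b(b+1)}\ge cb^{-2}.
\]

Suppose that the sum in the theorem is at most $\varepsilon=c_1b^{-2}$. Let $g'\in h\N$ be the greatest common divisor of the two slotted spans. The function $\AoI'$ depends only on $\tau_1'-\tau_0'$, and has both spans, hence $g'$, as periods. By \eqref{eq:osc} and Lemma~\ref{lem:free}(b), it is within $O(g'^2+\varepsilon)$ of the average AoI of the freed original system. For small $c_1$, this forces $g'\ge c/b$ with $c$ independent of $c_1$.

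Take atoms $T_i'\in g'\N$ of the slotted laws within $\varepsilon$ of $T_i$. The integer $((b+1)T_0'-bT_1')/g'$ has modulus at most $(2b+1)\varepsilon/g'=O(c_1)$, so it is zero for small $c_1$. Hence $T_0'\in bh\Z$, and $\varepsilon\ge bh/2\ge b^{-2}/2$. This is a contradiction.
\end{proof}

\begin{theorem}\label{th:fixed}
For each $d\ge4$, there is a fixed admissible system of $d$ deterministic sensors such that, for all sufficiently small $h$, every slotted model has error at least $ch^{2/(d-1)}$.
\end{theorem}
\begin{proof}
Take $f_i=1+i\beta$ for $0\le i<d$, where $\beta=\sqrt2/N$ and $N$ is an integer. Consider the resonances $f_{i-1}-2f_i+f_{i+1}=0$. As $N\to\infty$, their strengths tend to
\[
-\frac1{2\pi^3}\int_1^2\sin^2(\pi x)\sin(2\pi x)(2-x)^{d-3}\,dx .
\]
Pairing $x$ with $3-x$ shows that the integral is positive. Fix $N$, depending only on $d$, so large that all these strengths are nonzero and the system is admissible.

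Let $\varepsilon$ be the larger of $h$ and the error of a slotted model. We may assume that it is below a small constant. By Lemma~\ref{lem:rigid}, the numbers $1/T_i'$ form an arithmetic progression. They are thus proportional to $m_i=q+ip$, where $p$ and $q$ are coprime positive integers and $|p/q-\beta|=O(\varepsilon)$. Since $\beta$ is a quadratic irrational, $q\ge c\varepsilon^{-1/2}$.

The greatest common divisor of $m_i$ and $m_j$ divides $j-i$, so $\lcm(m)\ge cq^d$. As in the proof of Theorem~\ref{th:lower}, $T_0'$ is a positive multiple of $h\lcm(m)/m_0$. Hence $2\ge T_0'\ge chq^{d-1}$, which gives $\varepsilon\ge ch^{2/(d-1)}$. For small $h$ the right side exceeds $h$, so the bound applies to the error itself.
\end{proof}

These obstructions belong to slotted models with i.i.d.\ service times, the class analyzed in \cite{source,feng}. Rounding every epoch to the slot grid changes the average AoI by only $O(h)$, but the resulting service times are in general not i.i.d.

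\section{Numerical Results}\label{sec:num}
The values in this section are computed from formulas, without simulation. Table~\ref{tab} lists the worst-case resolution that \eqref{eq:main} requires for an error $\varepsilon$.

\begin{table}[htp]
\centering
\caption{Worst-case orders for $d$ lattice sensors.}\label{tab}
\renewcommand\arraystretch{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$d$&1&2&3&4&5\\\hline
Error with slot length $h$&$h$&$h^{2/3}$&$h^{1/3}$&$h^{2/11}$&$h^{1/9}$\\\hline
Slots per unit time for error $\varepsilon$&$\varepsilon^{-1}$&$\varepsilon^{-3/2}$&$\varepsilon^{-3}$&$\varepsilon^{-11/2}$&$\varepsilon^{-9}$\\\hline
\end{tabular}
\end{table}

The systems of \cite{source} fall in the first column. At unit service rates and integer $1/h$, expanding the formulas of \cite{source} gives gaps of $(4/e-7/e^2)h+O(h^2)\approx0.524h$ between Geo-D and M-D, and $3h/8+O(h^2)$ between Geo-Geo and M-M. The difference in speed observed there is thus a difference of constants. The order changes only with a second lattice sensor.

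To see why plain rounding fails in that case, start two deterministic sensors together, with service times $1$ and $3/2$. The slower sensor is never strictly fresher, so the average AoI is $3/2$. Now take $h=1/\delta$ and round both service times up to whole slots. For even $\delta$, nothing changes. For odd $\delta$, the slot counts $\delta$ and $(3\delta+1)/2$ are coprime. By \eqref{eq:osc}, the average AoI then tends to that of the freed system, which is $3/2-1/72$. The sequence has no limit.

Finally, take $d=3$ and $b=101$ in \eqref{eq:m}. The rates are proportional to $(1275,\,1913,\,1963)$, and the resonances are $101f_1=150f_0+f_2$ and $101f_2=154f_0+f_1$. Their coefficients have only three digits. Yet the smallest whole numbers of slots that satisfy both are $3\,755\,219$, $2\,502\,825$ and $2\,439\,075$.

\section{Conclusion}\label{sec:concl}
We determined how well slotted models with i.i.d.\ service times can reproduce the service laws and the average AoI of independent parallel ZW sensors. For admissible systems with a fixed number of sensors, at most $d\ge1$ of them lattice, the best worst-case error has order $h^{2/(d^2-2d+3)}$. Every such continuous-time system is therefore a limit of discrete-time ones, as the M-D and M-M cases suggested. A uniform first-order rate, however, is available only with at most one lattice sensor. The result is asymptotic, and we have not optimized its constants. We have not treated the peak AoI, nor determined the slowest rate that a single fixed system can have.

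\appendices
\section{Proof of Lemma~\ref{lem:semi}}\label{app:semi}
Set all start times to zero. Let $u_i(t)=t-\Delta_i(t)$, and let $a_i(y)$ be the delivery time of the first update that sensor $i$ generates at or after time $y$. Then $u_i(t)\ge y$ if and only if $a_i(y)\le t$. Now shift the generation times of sensor $i$ by $\sigma_i$ and its delivery times by $\tau_i$, and define
\[
U(t)=\max_i\{u_i(t-\tau_i)+\sigma_i\},\qquad R(y)=\min_i\{a_i(y-\sigma_i)+\tau_i\}.
\]
Let $B(\sigma,\tau)$ be the time average of $\E[t-U(t)]$. It exists for the same reason as \eqref{eq:avg}, and $\AoI(\tau)=B(\tau,\tau)$. Since $t-U(t)$ is a minimum of affine functions of $\sigma$, the function $B$ is concave and $1$-Lipschitz in $\sigma$.

We next show that $B$ is also the average over $y$ of $\E[R(y)-y]$. This is the familiar description of the mean age as the mean wait for a fresh delivery, used for example in \cite{dadlani}. Put
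\[
q(y,t)=\mathbb{P}(U(t)<y)-\mathbb{I}\{t<y\}=\mathbb{P}(R(y)>t)-\mathbb{I}\{t<y\}.
\]
Then $\int q\,dy=\E[t-U(t)]$ and $\int q\,dt=\E[R(y)-y]$. The variable $t-U(t)$ lies between $-|\tau-\sigma|$ and $\Delta_1(t-\tau_1)+|\tau-\sigma|$. By \eqref{eq:age}, it follows that $|q(y,t)|\le Q(t-y)$ for an integrable function $Q$. The integrals of $q$ over the strips $0\le t\le H$ and $0\le y\le H$ differ by at most $2\int\min\{|x|,H\}Q(x)\,dx=o(H)$. So the two averages agree.

Since $R(y)$ is a minimum of affine functions of $\tau$, the function $B$ is also concave and $1$-Lipschitz in $\tau$. This proves \eqref{eq:lip}.

Finally, consider the mixed difference
\[
B(\tau+w,\tau+w)-B(\tau,\tau+w)-B(\tau+w,\tau)+B(\tau,\tau).
\]
At each time $t$, the corresponding combination of the variables $t-U(t)$ has modulus at most $2|w|$. It vanishes unless some sensor $i$ has an epoch between $t-\tau_i-w_i$ and $t-\tau_i$. The time average of the probability of this event is at most $\mu|w|$. Hence the mixed difference is at most $2\mu|w|^2$. Adding the bounds for $w$ and $-w$, and using concavity in each argument, we obtain
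\begin{align*}
\AoI(\tau+w)+\AoI(\tau-w)&\le\sum_{\pm}\big[B(\tau\pm w,\tau)+B(\tau,\tau\pm w)\big]-2B(\tau,\tau)+4\mu|w|^2\\
&\le2\AoI(\tau)+4\mu|w|^2 .
\end{align*}
This proves \eqref{eq:semi}.

\section{Proof of Lemma~\ref{lem:free}}\label{app:free}
(a) The average AoI has period $g$ in the start time of the sensor, and freeing the sensor averages it over one period. The claim follows from \eqref{eq:osc}.

(b) Couple $S\sim F$ and $S'\sim F'$ so that $\E[(S-S')^2]\le\varepsilon^2$. The two ages are $S+Y$ and $S'+Y'$, where $\mathbb{P}(Y>x)=\E[(S-x)^+]/\E[S]$, and likewise for $Y'$. Under the quantile coupling,
\[
\E|Y-Y'|=\int_0^\infty|\mathbb{P}(Y>x)-\mathbb{P}(Y'>x)|\,dx
\le\frac{\E|S^2-S'^2|}{2\E[S']}+\frac{\E[S^2]}{2}\Big|\frac1{\E[S]}-\frac1{\E[S']}\Big| .
\]
The right side is $O(\varepsilon)$ by the Cauchy--Schwarz inequality. So the two ages can be coupled, independently of the other sensors, at mean distance $O(\varepsilon)$. The minimum in \eqref{eq:avg} is $1$-Lipschitz in each age, which proves the claim.

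\begin{thebibliography}{16}
\bibitem{kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.
\bibitem{survey} R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, pp. 1183--1210, 2021.
\bibitem{kam} C.~Kam, S.~Kompella, G.~D. Nguyen, and A.~Ephremides, ``Effect of message transmission path diversity on status age,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~3, pp. 1360--1374, 2016.
\bibitem{dual} Z.~Chen, D.~Deng, H.~H. Yang, N.~Pappas, L.~Hu, Y.~Jia, M.~Wang, and T.~Q.~S. Quek, ``Analysis of age of information in dual updating systems,'' \emph{IEEE Trans. Wireless Commun.}, vol.~22, no.~11, pp. 8003--8019, 2023.
\bibitem{akar} N.~Akar and S.~Ulukus, ``Age of information in a single-source generate-at-will dual-server status update system,'' \emph{IEEE Trans. Commun.}, vol.~73, no.~9, pp. 7431--7444, 2025.
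\bibitem{zhang} J.~Zhang and Y.~Xu, ``On age of information for discrete time status updating system with Ber/G/1/1 queues,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2021, pp. 1--6.
\bibitem{feng} Y.~Feng, N.~Akar, Z.~Chen, and M.~Motani, ``Absorbing Markov chain-based analysis of age of information in discrete-time dual-queue systems,'' arXiv:2509.23360, 2025.
\bibitem{clocked} R.~Schoeffauer and G.~Wunder, ``Age-of-information in clocked networks,'' arXiv:2207.05516, 2022.
\bibitem{sequence} F.~Liu, W.~S. Wong, Y.-H. Lo, Y.~Zhang, and C.~S. Chen, ``Analysis methodology for age of information under sequence based scheduling,'' arXiv:2411.09460, 2024.
\bibitem{source} Z.~Chen, Y.~Qu, N.~Pappas, C.~Tang, M.~Wang, and T.~Q.~S. Quek, ``Analysis of age of information for a discrete-time dual-queue system,'' arXiv:2412.08277, 2024.
\bibitem{bbb} M.~Berti, L.~Biasco, and P.~Bolle, ``Drift in phase space: A new variational mechanism with optimal diffusion time,'' arXiv:math/0205307, 2002.
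\bibitem{bf} A.~Bounemoura and S.~Fischler, ``A Diophantine duality applied to the KAM and Nekhoroshev theorems,'' arXiv:1204.1608, 2012.
\bibitem{boun} A.~Bounemoura, ``Ergodization time for linear flows on tori via geometry of numbers,'' arXiv:1506.06469, 2015.
\bibitem{grayson} D.~R. Grayson, ``Reduction theory using semistability,'' \emph{Comment. Math. Helv.}, vol.~59, pp. 600--634, 1984.
\bibitem{ban} W.~Banaszczyk, ``New bounds in some transference theorems in the geometry of numbers,'' \emph{Math. Ann.}, vol.~296, pp. 625--635, 1993.
\bibitem{dadlani} A.~Dadlani, M.~S. Kumar, O.~Ardakanian, and I.~Nikolaidis, ``Age of information in updating systems with unreliable parallel servers,'' arXiv:2612.19341, 2026.
\end{thebibliography}
\end{document}
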